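# An Inner-Outer Sampler for Long Random Walks and PageRank on Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** PageRank on a Kronecker product of graphs is expensive for two reasons: the product is huge, and the iteration count grows like $1/(1-\alpha)$ with the damping factor $\alpha$. We show that both costs can be largely avoided, for arbitrary directed graphs, when moderate accuracy in the 1-norm suffices. The main theorem concerns a single Markov chain with $m$ transitions. For every fixed $q$, a randomized setup of cost $mT^{1/q}\operatorname{poly}(\log(mT)/\epsilon)$ produces tables of size $m\operatorname{poly}(\log(mT)/\epsilon)$. From these tables the position after exactly $t$ steps can be sampled, for every initial state and every $t\le T$, with 1-norm error $\epsilon$ in time $\operatorname{poly}(\log(mT)/\epsilon)$. No reversibility, aperiodicity, or mixing is assumed. Consequently, PageRank on a product of any number of graphs can be sampled, given samples of the teleportation vector, after preprocessing only the factors. Transient distributions of arbitrary chains can be computed to fixed accuracy in time $m\,t^{1/q}\operatorname{polylog}(mt)$.

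**Key words.** PageRank, IsoRank, Kronecker products, inner-outer iterations, Markov chains, sparsification

**AMS subject classifications.** 65C40, 65F60, 60J22, 68W20

## 1. Introduction.

The IsoRank method [16] aligns two networks by computing PageRank on their Kronecker product. This is the largest example treated by Gleich, Gray, Greif, and Lau [9]. Their two graphs have about 630,000 nonzeros together, but the product has more than four billion vertices. At $\alpha=0.95$ their inner-outer iteration reduces the computing time from 54.6 to 36.2 hours. The example suggests a question. Can the work be made nearly proportional to the size of the factors, and nearly independent of the damping factor?

We give a positive answer for moderate accuracy. A surfer on a product graph consists of independent surfers who stop at the same time. The problem therefore reduces to a basic one: sample the position of a Markov chain after exactly $t$ steps without taking those steps. We show that every finite chain admits such a sampler, with nearly linear storage and polylogarithmic time per sample, and that the sampler can be built quickly.

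The method is an inner-outer scheme. We split the transition matrix so that the inner part makes only moves that say little about where the walk will be much later. Inner solves are replaced by sparse random tables, and outer steps use the original matrix. An entropy argument shows that few outer steps are needed. A second entropy argument shows that the errors of the inner solves do not accumulate.

Section 2 describes the problem and earlier work. Section 3 states the main theorem and presents the algorithm. Section 4 analyzes the outer and inner iterations, and section 5 constructs the splitting and completes the proof. Applications, and an obstacle to high accuracy, are given in section 6. Section 7 concludes.

## 2. The problem of PageRank on a product graph.

Our stochastic matrices have unit row sums, distributions are row vectors, and $\mathbf e$ is the column of ones. Given stochastic matrices $P_1,\dots,P_d$ and a teleportation distribution $v$ on the product of their state spaces, the PageRank vector is

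$$x=(1-\alpha)\sum_{t\ge0}\alpha^t\,v\,(P_1^t\otimes\cdots\otimes P_d^t).\tag{2.1}$$

For $d=2$ this is the solution of a Stein equation. Since the factors share the exponent $t$, their individual PageRank vectors do not determine $x$.

The power method and the scheme of [9] work with vectors on the full product, as do fast directed Laplacian solvers [5, 6] applied to it. Smith's iteration [17] forms dense squares. For low-rank $v$ one can truncate (2.1) in factored form [13, 20], keeping on the order of $1/(1-\alpha)$ terms. Monte Carlo methods [8] take $\alpha/(1-\alpha)$ steps per sample on average.

Several techniques accelerate a single walk. Stitching stored segments [7] saves passes over the data, but each segment is used only once. The shortcuts of [11] apply to undirected graphs and discard the elapsed time. The walk oracle of [4], for regular undirected graphs, has a query cost of about $\sqrt n$ divided by the spectral gap. Rational approximation computes undirected heat kernels in nearly linear time [14].

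The closest work is [1], which sparsifies powers of directed chains in nearly linear time, building on [6, 15]. It controls bilinear forms in Euclidean norms weighted by the stationary distribution. This does not control a row of $P^t$ in the 1-norm, and a sparse matrix cannot approximate rows that are all widely spread. To our knowledge, even computing one vector $vP^t$ to fixed 1-norm accuracy in time $m\,t^{\delta}\operatorname{polylog}(mt)$, for every $\delta>0$, was not known for general chains.

We count operations on real numbers, including elementary functions and uniform random draws. An explicit discrete distribution can be sampled in constant time after a linear setup [19]. We use two published algorithms.

**Fact 2.1** ([5], with the reductions in [6]). For a stochastic matrix with $m$ nonzeros, a PageRank vector with damping factor $\beta$ can be computed to accuracy $\delta$, with constant success probability, in time $m\log^{O(1)}(m/((1-\beta)\delta))$.

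A graph with edge weights $F_{uv}$ and weighted degrees $d_y$ has *gap* at least $\gamma$ if, for all $f$,

$$\gamma\sum_y d_y(f_y-\bar f)^2\le\sum_{uv}F_{uv}(f_u-f_v)^2.\tag{2.2}$$

Here and below a bar over a function on a graph denotes its degree-weighted mean.

**Fact 2.2.** The edges of an unweighted graph with $m$ edges can be partitioned into subgraphs of gap $\Omega(\log^{-6}m)$, with each vertex in $O(\log m)$ subgraphs. This takes time $m\log^{O(1)}(m/\delta)$ and fails with probability at most $\delta$.

Fact 2.2 follows by applying the expander decomposition of [21, Theorem 1.2] repeatedly to the leftover edges, and using Cheeger's inequality. The gaps can be checked by the power method, so repetition reduces the failure probability.

## 3. An inner-outer sampler.

Let $P$ be an $n\times n$ stochastic matrix with $m$ nonzeros, let $T\ge1$, and let $0<\epsilon\le1/2$. Put

$$L=\max\{L_0,\lceil\log_2(mT/\epsilon)\rceil\},\qquad\lambda=L/\epsilon,$$

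where $L_0$ is a large absolute constant. All implied constants are absolute.

**Theorem 3.1.** *For every integer $q\ge1$, a randomized algorithm builds, in time $mT^{1/q}\lambda^{O(q)}$, tables of size $m\lambda^{O(q)}$ that have the following property with probability at least $1-\epsilon$. For every state $i$ and every integer $0\le t\le T$, one can draw independent samples, in time $\lambda^{O(q)}$ each, from a distribution within $\epsilon$ of $P^t(i,\cdot)$ in the 1-norm.*

We begin with three preparations.

First, we may assume that each state has two successors, possibly equal, chosen by a fair coin (compare [12]). Indeed, round the cumulative sums of each row to multiples of $2^{-\ell}$, where $\ell=\lceil\log_2(4mT/\epsilon)\rceil$. This changes the rows of $P^t$ by at most $\epsilon/4$. Generate a transition by reading $\ell$ random bits. While the destination is undetermined, record the origin and the bits read; there are at most $m$ such records at each depth. Afterward record only the destination and the depth. The new chain has $O(m\ell)$ states, and $\ell$ of its steps make one old step. An output that is not an original state is replaced by an arbitrary one. From now on $P,n,T,L$ refer to the new chain.

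Second, if $\lambda^q\ge T$, direct simulation proves the theorem. We assume $\lambda^q<T$, so every tolerance used below is at least $2^{-O(L)}$. A quantity is *negligible* if it is $2^{-\Omega(L^2)}$. A sum of $2^{O(L)}$ negligible quantities is negligible.

Third, put $\bar T=L^2T$ and $\beta=1-1/\bar T$. By Fact 2.1 we can find a row vector $\pi$ such that all entries of $\pi(I-\beta P)$ lie in $[1,3]$, checking the result and repeating if necessary. Then

$$\pi\ge\mathbf e^T,\qquad \pi P\le\beta^{-1}\pi,\qquad\|\pi\|_1\le3n\bar T,\qquad\beta^{-\bar T}\le4.\tag{3.1}$$

Now let $\kappa\in[0,1]^n$ and consider the splitting

$$P=W+\operatorname{diag}(\kappa)P,\qquad W=(I-\operatorname{diag}(\kappa))P.$$

Think of the walk $Y_0,Y_1,\dots$ of $P$ as being *marked* at time $\tau$ with probability $\kappa(Y_\tau)$. An inner solve advances the walk to its next mark.

A *ladder* is a sequence of nonnegative matrices $W_0=W,W_1,\dots$, indexed by the $l$ with $2^l\le\bar T$, such that

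$$W_{l+1}\mathbf e=W_l^2\mathbf e,\qquad\pi W_{l+1}=\pi W_l^2.\tag{3.2}$$

We will make $W_l$ a sparse random substitute for $W^{2^l}$. Partition an integer interval $[\tau,\sigma)$ into maximal dyadic intervals $[a2^l,(a+1)2^l)$. Let $W_{[\tau,\sigma)}$ be the product, in time order, of the corresponding $W_l$, with $W_{[\tau,\tau)}=I$. Extending the interval by one unit causes a sequence of merges at that end only. Hence (3.2) gives

$$W_{[\tau,\sigma)}W\mathbf e=W_{[\tau,\sigma+1)}\mathbf e,\qquad \pi WW_{[\tau,\sigma)}=\pi W_{[\tau-1,\sigma)}.\tag{3.3}$$

For a final time $t\le\bar T$, define the *inner kernel* on state-time pairs by

$$K((y,\tau),(y',\sigma))=\begin{cases}W_{[\tau,\sigma)}(y,y')\,\kappa(y'),&\tau\le\sigma<t,\\ W_{[\tau,t)}(y,y'),&\sigma=t,\end{cases}$$

with all other entries zero. It is stochastic, by (3.3) and $\kappa=\mathbf e-W\mathbf e$. The exact ladder $W_l=W^{2^l}$ gives the kernel $K^*$, which stops the walk at its next mark or at time $t$.

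A row of $K$ can be sampled in $O(L)$ operations. Put $\kappa_l=\mathbf e-W_l\mathbf e$, so that $\kappa_l=\kappa_{l-1}+W_{l-1}\kappa_{l-1}$. Traverse the maximal dyadic intervals of $[\tau,t)$. In an interval of level $l$, either move according to $W_l(y,\cdot)$ or, with probability $\kappa_l(y)$, declare that it contains the mark. To locate the mark, enter the first half with probability $\kappa_{l-1}(y)/\kappa_l(y)$, or move to $y'$ and enter the second half with probability $W_{l-1}(y,y')\kappa_{l-1}(y')/\kappa_l(y)$. Continue down to level zero. These distributions are tabulated in time linear in the size of the ladder.

Fix a power of two $R$ with $16\le R\le T$, and take $t=R$. Algorithm 1 uses the kernels $K_{k,j}$ of $ND$ independent, identically distributed ladders.

**Algorithm 1.** Inner-outer sampler for $R$ steps.

```
Input: initial state i; stored kernels K_{k,j}
Output: state y
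1: (y, τ) ← (i, 0)
2: for k = 0, ..., N−1
3:     choose j uniformly from {1, ..., D}
4:     draw a new (y, τ) from row (y, τ) of K_{k,j}
5:     if τ < R, draw a new y from P(y, ·) and set τ ← τ + 1
6: end for
```

Line 4 is the inner solve, and line 5 is an exact step. The ladders are built once and reused for all samples. Given the ladders, let $\Sigma(i,\cdot)$ be the law of the output. Our aim is $\Sigma P^R\approx P^{2R}$: the error should be invisible after $R$ further steps. Those steps are then simulated with smaller values of $R$.

## 4. Convergence analysis.

### 4.1. Accuracy of the outer iterations.

Let $H$ be the stochastic matrix with rows $H(y,\tau)=P^{2R-\tau}(y,\cdot)$. We require the following of the ladders and the splitting.

- **(I)** Every row of $\mathbb EK-K^*$ has 1-norm at most $\eta$.
- **(S1)** From every initial state, the expected number of marks before time $R$ is at most $N_0$.
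- **(S2)** For every state-time pair $x$, if $x'$ has law $K^*(x,\cdot)$, then $\Pr(\|H(x')-H(x)\|_1>\Delta)\le\eta$.

The point of the next lemma is that $\Delta$ is multiplied by a logarithm, and not by $N$.

**Lemma 4.1.** *If* (I), (S1), *and* (S2) *hold and $D\ge8$, then for every $i$,*

$$\mathbb E\|\Sigma(i,\cdot)P^R-P^{2R}(i,\cdot)\|_1\le N\Big(\frac4{\sqrt D}+11\eta\Big)+\frac{2N_0}N+8\Delta\log\big(4(R+N+1)\|\pi\|_1\big).$$

*Proof.* Let $J$ be the kernel of line 5, and let $\mu_k$ be the law of $(y,\tau)$ after $k$ outer iterations, given the ladders. For fixed $k$ write

$$\nu_j=\mu_kK_{k,j},\qquad\nu=\frac1D\sum_j\nu_j,\qquad I_k=\frac1D\sum_j\operatorname{KL}(\nu_j\|\nu),$$

where KL is relative entropy. Thus $\mu_{k+1}=\nu J$.

We first bound $\sum_kI_k$. Put $\pi_\tau=\beta^{-\tau}\pi$, $\omega_0=\pi$, and $\omega_\tau=\pi_\tau-\pi_{\tau-1}W$ for $1\le\tau\le R$. By (3.1) and (3.3),

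$$\omega_{\tau+1}\ge\pi_\tau\operatorname{diag}(\kappa)P,\qquad\sum_{\tau\le\sigma}\omega_\tau W_{[\tau,\sigma)}=\pi_\sigma.$$

Let $\omega^{(k)}$ be the measure on pairs with time slices $\omega_\tau$, plus an extra $k\pi_R$ at time $R$. Then $\omega'=\omega^{(k)}K_{k,j}$ does not depend on $j$: its slices are $\pi_\sigma\operatorname{diag}(\kappa)$ for $\sigma<R$, and $(k+1)\pi_R$ at time $R$. Moreover $\omega'J\le\omega^{(k+1)}$, and by induction $\mu_k\le\omega^{(k)}$.

Define $\operatorname{Ent}(\mu|\omega)=\sum_x\mu(x)\log(\omega(x)/\mu(x))$. It increases with $\omega$. By the log-sum inequality, it does not decrease when one stochastic kernel is applied to both arguments. Therefore

$$\operatorname{Ent}(\mu_{k+1}|\omega^{(k+1)})\ge\operatorname{Ent}(\nu|\omega')=I_k+\frac1D\sum_j\operatorname{Ent}(\nu_j|\omega')\ge I_k+\operatorname{Ent}(\mu_k|\omega^{(k)}).$$

The initial entropy is nonnegative, and the final one is at most $\log\|\omega^{(N)}\|_1$. Hence

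$$\sum_kI_k\le\log\big(4(R+N+1)\|\pi\|_1\big).\tag{4.1}$$

Now condition on $\mu_k$, so that the $\nu_j$ are independent with a common mean $\nu^\circ$. Let $\Omega_j=\{x':\nu_j(x')>8\nu^\circ(x')\}$ and $p=\mathbb E\nu_j(\Omega_j)$. By convexity,

$$\mathbb EI_k\ge\mathbb E\operatorname{KL}\big(\nu_1\,\big\|\,\nu_1/D+(1-1/D)\nu^\circ\big).$$

On $\Omega_1$ the second argument is at most $\nu_1/4$. Since $\operatorname{KL}(a\|b)\ge\sum(\sqrt a-\sqrt b)^2$ for distributions, we get

$$p\le4\,\mathbb EI_k.\tag{4.2}$$

Decompose

$$\nu_jH=\sum_{x'\notin\Omega_j}\nu_j(x')H(x')+\sum_x\mu_k(x)K_{k,j}(x,\Omega_j)H(x)+r_j,$$

where

$$r_j=\sum_x\sum_{x'\in\Omega_j}\mu_k(x)K_{k,j}(x,x')\,(H(x')-H(x)).$$

In the first sum the coefficient of $H(x')$ has variance at most $8\nu^\circ(x')^2$. In the second the coefficient of $H(x)$ has variance at most $\mu_k(x)^2$. By (I) and (S2), $\mathbb E\|r_j\|_1\le\Delta p+4\eta$. Averaging over $j$ and subtracting means gives

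$$\mathbb E\|(\nu-\nu^\circ)H\|_1\le(\sqrt8+1)/\sqrt D+2\Delta p+8\eta.$$

The process $H(Y_\tau,\tau)$ is a martingale, so $JH=K^*H=H$. With (I) and (4.2) this yields

$$\mathbb E\|\mu_{k+1}H-\mu_kH\|_1\le4/\sqrt D+9\eta+8\Delta\,\mathbb EI_k.$$

Sum over $k$, using (4.1) and $\mu_0H=P^{2R}(i,\cdot)$. Finally,

$$\|\Sigma(i,\cdot)P^R-\mu_NH\|_1\le2\mu_N(\tau<R).$$

Independence gives $\mathbb E\mu_N=\mu_0((\mathbb EK)J)^N$. By (I), (S1), and Markov's inequality, $\mathbb E\mu_N(\tau<R)\le N\eta+N_0/N$. ∎

### 4.2. Accuracy of the inner iterations.

We build ladders by squaring, sampling on expanders, and repairing degrees, following [1, 6, 15]. We need a different guarantee from theirs, one that holds for every initial state.

A *piece* is a weighted bipartite graph $F$ between a left and a right copy of the state space, with isolated vertices omitted. Let $d_y$ be its degrees. Given $0<\epsilon_1\le1/2$, put $r=\lceil L^2/\epsilon_1^2\rceil$. To *thin* the piece, let every vertex draw $r$ incident edges independently, in proportion to their weights. Each draw of $uv$ contributes the weight

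$$\frac{d_ud_v}{r(d_u+d_v)}\le\frac{\min(d_u,d_v)}r\tag{4.3}$$

to a graph $\hat F$, so that $\mathbb E\hat F=F$. If all degrees of $\hat F$ lie within $(1\pm\epsilon_1)d_y$, set

$$\tilde F=(1-\epsilon_1)\hat F+Q,$$

where $Q\ge0$ greedily matches the left and right degree deficits. The degrees of $Q$ are at most $2\epsilon_1d_y$. Otherwise let $\tilde F$ greedily match the full degrees. In both cases $\tilde F$ has exactly the degrees of $F$, and at most $r+1$ times as many edges as vertices.

Let $A\ge0$ satisfy $A\mathbf e\le\mathbf e$ and $\pi A\le\vartheta\pi$, where $\vartheta\ge1$, $M\le\bar T$, and $\vartheta^M\le4$. Call $g_0,\dots,g_M$ *rewards* if $0\le g_a\le\mathbf e-A\mathbf e$ for $a<M$ and $0\le g_M\le\mathbf e$. Put $V(A)=\sum_{a=0}^MA^ag_a$.

**Lemma 4.2.** *Suppose $\operatorname{diag}(\pi)A$ is a sum of $2^{O(L)}$ pieces of gap at least $\gamma\le1$ and a nonnegative remainder. Let $\eta\le1$, and thin every piece with $\epsilon_1=c_0\eta\gamma/L$, where $c_0$ is a small absolute constant. Write the result as $\operatorname{diag}(\pi)\tilde A$. Then $\tilde A\mathbf e=A\mathbf e$ and $\pi\tilde A=\pi A$. For rewards fixed in advance, $\|V(\tilde A)-V(A)\|_\infty\le\eta$ except with negligible probability.*

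*Proof.* The two identities express preservation of degrees. Put $h_M=g_M$ and $h_a=Ah_{a+1}+g_a$. Then $0\le h_a\le\mathbf e$ and $h_0=V(A)$.

*Step 1: concentration.* By (4.3) and Chernoff's bound, the degree test fails with negligible probability. Each draw contributes a positive semidefinite matrix of norm $1/r$ to the Laplacian normalized by the degrees $d_y$. The matrix Chernoff bound [18] shows that its smallest nontrivial eigenvalue is at least $\gamma/2$, except with probability $2ne^{-\gamma r/8}$. We may thus assume that every $\tilde F$ has gap at least $\gamma/4$.

Fix a piece and a step $a<M$. Let $h$ equal $h_a$ on the left vertices and $h_{a+1}$ on the right vertices. For a left vertex $u$ put

$$z_u=\sum_v(\tilde F-F)_{uv}(h_v-\bar h),\qquad w_u=\sum_v(F+\hat F+Q/\epsilon_1)_{uv}(h_v-\bar h)^2.$$

Preservation of degrees and the degree bounds give

$$\sum_uz_u=0,\qquad w_u\le5d_u,\qquad\sum_uw_u\le5\sum_vd_v(h_v-\bar h)^2.\tag{4.4}$$

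We claim that, except with negligible probability, for all pieces, steps, and $u$,

$$x|z_u|\le C\epsilon_1(x^2d_u+w_u)+2^{1-L^2}d_u\qquad(0\le x\le1).\tag{4.5}$$

Write $\tilde F-F=(\hat F-F)-\epsilon_1\hat F+Q$. The last two terms are handled by $2x|h_v-\bar h|\le x^2+(h_v-\bar h)^2$. For the first, let $X_j$ be the contribution of draw $j$ to $\sum_v\hat F_{uv}(h_v-\bar h)$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. As in [3], independence and Markov's inequality then give, for each $\psi>0$,

$$\Big|\sum_j(X_j-\mathbb EX_j)\Big|\le\frac\psi2\sum_j(X_j^2+\mathbb EX_j^2)+\frac{L^2}\psi$$

except with probability $2e^{-L^2}$. By (4.3), the sum on the right is at most $d_uw_u/r$. Taking $\psi=\epsilon_1r/(xd_u)$ proves (4.5) for a fixed $x$. A union bound covers $x=2^{-j}$ for $0\le j\le L^2$, and intermediate values cost a constant factor. Smaller values are covered by $|z_u|\le2d_u$.

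*Step 2: a bound on one piece.* Let $\rho$ be any function on the piece with values in $[0,1]$; it may depend on the draws. Put $f=\sqrt\rho$ and

$$\mathcal E=\sum_{uv}\tilde F_{uv}\big[(f_u-f_v)^2+\rho_u(h_u-h_v)^2\big].$$

We show that, for both $\phi=1$ and $\phi=h$,

$$\Big|\sum_u\rho_u\phi_uz_u\Big|\le C\epsilon_1\gamma^{-1}\mathcal E+\text{negligible}.\tag{4.6}$$

Let $c=\bar f$ and $\Gamma_y=(f_y-c)^2+c^2(h_y-\bar h)^2$. Since the mean minimizes squared deviation,

$$c^2\sum_yd_y(h_y-\bar h)^2\le2\sum_yd_y(f_yh_y-\overline{fh})^2+2\sum_yd_y(f_y-c)^2.$$

Also $(f_uh_u-f_vh_v)^2\le2\rho_u(h_u-h_v)^2+2(f_u-f_v)^2$. Applying (2.2) on $\tilde F$ to $f$ and $fh$ gives

$$\sum_yd_y\Gamma_y\le C\gamma^{-1}\mathcal E.\tag{4.7}$$

By (4.4) we may replace $\rho_u\phi_u$ in (4.6) by $\rho_u\phi_u-c^2\bar\phi$. With $b_u=\max(f_u,c)$,

$$|\rho_u\phi_u-c^2\bar\phi|\le\min\{b_u^2,\ 3b_u\sqrt{\Gamma_u}\}.$$

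Terms with $b_u=0$ vanish. For the others, apply (4.5) with $x=|\rho_u\phi_u-c^2\bar\phi|/b_u^2$ and multiply by $b_u^2\le1$. Up to a negligible term, the sum is at most

$$C\epsilon_1\sum_u(9d_u\Gamma_u+b_u^2w_u).$$

Since $b_u^2\le2c^2+2(f_u-c)^2$, (4.4) gives $\sum_ub_u^2w_u\le10\sum_yd_y\Gamma_y$. Now (4.7) proves (4.6).

*Step 3: summation over time.* Run the killed chain $Z_a$ with matrix $\tilde A$ from a state $i$. Its density

$$\rho_a(u)=\tilde A^a(i,u)/(\vartheta^a\pi(u))$$

lies in $[0,1]$. At step $a$, use $\rho_a$ on the left and $\rho_{a+1}$ on the right. Sum $\vartheta^a\mathcal E$ over all steps and pieces. Write the total as $\mathcal E_1+\mathcal E_2$, according to the two terms of $\mathcal E$.

To bound $\mathcal E_1$, use $(\sqrt x-\sqrt y)^2\le x\log(x/y)-(x-y)$. The linear terms can be dropped, because

$$\sum_{uv}\pi(u)\tilde A_{uv}(\rho_a(u)-\rho_{a+1}(v))=\sum_v\rho_{a+1}(v)(\vartheta\pi-\pi\tilde A)(v)\ge0.$$

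The logarithms telescope along the path. If $\zeta\le M$ is the last time the chain is alive, Jensen's inequality gives

$$\mathcal E_1\le\mathbb E\log\frac{\rho_0(i)}{\rho_\zeta(Z_\zeta)}\le\log\sum_{a=0}^M\vartheta^a\|\pi\|_1=O(L).$$

To bound $\mathcal E_2$, let $U_a=h_a(Z_a)$ while the chain is alive. If it is killed at step $a$ from $u$, give all later $U$'s the value $g_a(u)/(\mathbf e-A\mathbf e)(u)$. Then $0\le U_a\le1$, and the conditional drift of $U$ at $Z_a=u$ is $((\tilde A-A)h_{a+1})(u)$. This equals $\pi(u)^{-1}$ times the sum of $z_u$ over the pieces. By (4.6) with $\phi=h$,

$$\mathcal E_2\le\sum_a\mathbb E(U_{a+1}-U_a)^2\le1-2\sum_a\mathbb E[U_a(U_{a+1}-U_a)]\le2+2C\epsilon_1\gamma^{-1}(\mathcal E_1+\mathcal E_2).$$

For small $c_0$ we conclude that $\mathcal E_1+\mathcal E_2=O(L)$. Finally, $V(\tilde A)(i)-V(A)(i)=\mathbb E(U_M-U_0)$. By (4.6) with $\phi=1$, its modulus is $O(\epsilon_1L/\gamma)$, which is at most $\eta$. ∎

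**Lemma 4.3.** *For any $\kappa$ and $\eta\le1$, a random ladder can be built in time and space $n(L/\eta)^{O(1)}$ so that* (I) *holds for every final time $t\le\bar T$.*

*Proof.* We obtain $W_{l+1}$ from $W_l^2$ in two rounds.

For each middle state $y$, the weights $\pi(u)W_l(u,y)W_l(y,v)$ form a piece with product weights. It has gap at least 1 and can be thinned without being formed. These pieces have at most $2\operatorname{nnz}(W_l)$ vertices in total. The first round thins them.

In the second round, replace the edges of weight below $2^{-L^2}$ by a greedy matching of their degrees. This leaves at most $2n$ such edges and changes $V$ negligibly. Group the other edges into $O(L^2)$ classes, with weights within a factor 2 in each class. Apply Fact 2.2 to each class and thin the resulting pieces, whose gaps are $L^{-O(1)}$. Each vertex lies in $L^{O(1)}$ pieces.

Use tolerance $\eta/L^2$ in Lemma 4.2. Then $W_{l+1}$ has $n(L/\eta)^{O(1)}$ nonzeros, uniformly in $l$. Both rounds preserve (3.2), so $\pi W_l\le\beta^{-2^l}\pi$.

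Fix a pair $(y,\tau)$ and test vectors $\xi_\sigma\in[0,1]^n$. Let $W^{(l)}_{[\tau,\sigma)}$ be defined using only dyadic intervals of length at most $2^l$, and put

$$\Phi_l=\Big(\sum_{\sigma=\tau}^{t-1}W^{(l)}_{[\tau,\sigma)}\operatorname{diag}(\kappa)\xi_\sigma+W^{(l)}_{[\tau,t)}\xi_t\Big)(y).$$

Thus $\Phi_0=(K^*\xi)(y,\tau)$, and the last $\Phi_l$ is $(K\xi)(y,\tau)$.

Condition on $W_0,\dots,W_l$. If $[\tau,t]$ contains no multiple of $2^{l+1}$, then $\Phi_{l+1}=\Phi_l$. Otherwise let $t_0<\dots<t_M$ be those multiples, and define

$$g_a=\sum_{t_a\le\sigma<t_{a+1}}W_{[t_a,\sigma)}\operatorname{diag}(\kappa)\xi_\sigma\quad(a<M),$$

$$g_M=\sum_{t_M\le\sigma<t}W_{[t_M,\sigma)}\operatorname{diag}(\kappa)\xi_\sigma+W_{[t_M,t)}\xi_t.$$

These vectors involve only levels up to $l$. By (3.2) and (3.3) they are rewards for $W_l^2$, and

$$\Phi_{l+1}-\Phi_l=W_{[\tau,t_0)}(y,\cdot)\big(V(W_{l+1})-V(W_l^2)\big).$$

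Two applications of Lemma 4.2 give $\mathbb E|\Phi_{l+1}-\Phi_l|=O(\eta/L^2)$. Summing over the $O(L)$ levels gives $|((\mathbb EK-K^*)\xi)(y,\tau)|\le\eta/2$. This holds for every fixed $\xi$, which proves (I). ∎

## 5. Choosing the splitting.

We must mark the walk wherever its next moves affect its distant future. Let $b\ge2$ be the least power of two with $b^q\ge T$, and put $S=R/16$. A *scale* is a power of two $s\le S$.

### 5.1. Detecting influential states.

The test below compares the futures of two walks from the same state in a sparse random environment. Bounding such distances by entropy increments is a known device; see [2].

**Lemma 5.1.** *Let $s$ be a scale, $k=\min(b,S/s)$, and $0<\theta<1$. In time $n(bL/\theta)^{O(1)}$ one can find a set of states $B_s$ such that, except with negligible probability, the following hold.*

(a) *If $y\notin B_s$, then $\mathbb E_y\|P^{R-s}(Y_s,\cdot)-P^R(y,\cdot)\|_1\le32\theta$.*

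(b) *From every initial state, the expected number of blocks $[as,(a+1)s)$, $0\le a<k$, during which the walk visits $B_s$ is at most $\Lambda=1+128e\,\theta^{-2}\log n$.*

*Proof.* A *probe* is a triple $(u,g,g')$. The duration $u$ is geometric on $\{1,2,\dots\}$ with mean $2s$. Given $u$, the random maps $g,g'$ are independent, and $g(y),g'(y)$ have law $P^u(y,\cdot)$ for each $y$. Dependence between different $y$ is allowed. Let $G$ be the stochastic matrix that sends $y$ to $g(y)$ or $g'(y)$ by a fair coin. For independent, identically distributed probes indexed $0,\dots,k$, put

$$\operatorname{dist}(y,y')=\|(G_1\cdots G_k)(y,\cdot)-(G_1\cdots G_k)(y',\cdot)\|_1,\qquad X_y=\operatorname{dist}(g_0(y),g_0'(y)).$$

We first construct $B_s$ so that

$$\mathbb EX_y\ge\theta\quad(y\in B_s),\qquad\mathbb EX_y\le8\theta\quad(y\notin B_s).\tag{5.1}$$

To generate an approximate map, build a fresh ladder with $\kappa=0$ and tolerance $\eta'=\theta/(16k)$, and sample each row of $W_{[0,u)}$ once. In the negligible event $u>\bar T$, use any map. By Lemma 4.3 and maximal coupling at each $y$, this map can be corrected to have the exact marginals, with each value changed with probability at most $\eta'$. The corrected maps define our probes and are used only in the analysis. The approximate maps give a statistic $\tilde X_y$ with

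$$\mathbb E|\tilde X_y-X_y|\le4(k+1)\eta'\le\theta/2.$$

If $\xi$ has independent standard Cauchy entries, then $\mathbb E\cos(a\xi)=e^{-\|a\|_1}$ for every row vector $a$; this is the stable sketch of [10]. Multiplying $\xi$ by the $k$ sparse matrices thus gives bounded unbiased estimates of $\mathbb E(1-e^{-\tilde X_y})$ for all $y$ at once. With $O(L^2/\theta^2)$ independent repetitions we estimate every $\mathbb E(1-e^{-X_y})$ within $\theta$. Let $B_s$ consist of the states whose estimate is at least $2\theta$. Since $0.4x\le1-e^{-x}\le x$ on $[0,2]$, we obtain (5.1).

For (a), condition on the durations, with sum $U$. Jensen's inequality gives

$$\mathbb E[X_y\mid u_0,\dots,u_k]\ge\mathbb E_y\|P^{U-u_0}(Y_{u_0},\cdot)-P^U(y,\cdot)\|_1.$$

If $u_0\ge s$ and $U\le R$, the right side dominates the quantity in (a). To see this, condition on $Y_s$ and then multiply by $P^{R-U}$. We have $\Pr(u_0\ge s)\ge1/2$ and $\Pr(U>R)\le2s(k+1)/R\le1/4$. So this event has probability at least $1/4$, and (a) follows from (5.1).

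For (b), put $\chi(y)=\mathbb EX_y^2$. Run a walk through $G_1,\dots,G_k$. Averaged over the probes, its $j$th position has the law of $Y_{t_j}$, where $t_j=u_1+\dots+u_j$. That position is independent of the later probes.

A row of $G_j\cdots G_k$ is the average of two rows of $G_{j+1}\cdots G_k$. By Pinsker's inequality, its Shannon entropy exceeds their average entropy by at least one eighth of their squared 1-norm distance. Appending further matrices can only decrease that distance. Telescoping the entropies therefore gives

$$\sum_{j=0}^{k-1}\mathbb E\chi(Y_{t_j})\le8\log n.\tag{5.2}$$

Let $\sigma$ be the first time $Y$ visits $B_s$, and put $p(y)=\Pr_y(\sigma<2s)$. Let $Y'$ be an independent walk from $y$. Let $Y''$ agree with $Y$ until $\sigma$ and then move independently. For an independent duration $u$, the triangle inequality through $Y'_u$ gives

$$\mathbb E\operatorname{dist}(Y_u,Y''_u)^2\le4\chi(y).$$

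Given $\sigma<2s$, the event $u>\sigma$ has probability at least $1/e$, and then $u-\sigma$ is again geometric. Since $\chi\ge\theta^2$ on $B_s$, the left side is at least $p(y)\theta^2/e$. With (5.2),

$$\sum_{j=0}^{k-1}\mathbb Ep(Y_{t_j})\le32e\,\theta^{-2}\log n.\tag{5.3}$$

Each integer $\tau\in[1,(k-1)s]$ is a renewal time with probability $1/(2s)$. Independently, by Markov's inequality, at most $k-2$ renewals precede it with probability at least $1/2$. Hence the left side of (5.3) is at least $(4s)^{-1}\sum_{\tau=1}^{(k-1)s}\mathbb Ep(Y_\tau)$. For each of the $s$ times $\tau\in((a-1)s,as]$, the probability of a visit in block $a$ is at most $\mathbb Ep(Y_\tau)$. Summing over $a\ge1$ and adding 1 for block zero proves (b). ∎

### 5.2. The marking probabilities.

Let $B_s^*$ be the intersection of the $B_{s'}$ over all scales $s'\ge s$, and let $B^*_{2S}$ contain every state. These sets increase with $s$. Define

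$$\kappa(y)=\min\{1,L/s(y)\},\qquad s(y)=\min\{s:y\in B_s^*\}.$$

**Lemma 5.2.** *If the conclusions of Lemma 5.1 hold at all scales, then* (S1) *holds with $N_0=16L^2\Lambda^q$, and* (S2) *holds with $\Delta=160L^4\theta$ for every $\eta\ge2^{-L^2}$.*

*Proof.* Fix a scale $s$. Put $s_0=s$ and $s_{j+1}=\min(bs_j,S)$, which reaches $S$ within $q$ steps. Let $v_j$ be the expected number of visits to $B_s^*$ before time $s_j$, maximized over initial states. Clearly $v_0\le s$.

Divide $[0,s_{j+1})$ into blocks of length $s_j$, and apply the strong Markov property at the first visit in each block. Since $B_s^*\subseteq B_{s_j}$, Lemma 5.1(b) gives $v_{j+1}\le\Lambda v_j$. So the expected number of visits to $B_s^*$ before time $R=16S$ is at most $16s\Lambda^q$. This bound is trivial for $s=2S$. Multiplying by $L/s$ and summing over at most $L$ values of $s$ proves (S1).

For (S2), start from $(y,\tau)$ and measure time from $\tau$. Let $\zeta$ be the time of the first mark, capped at $R-\tau$, and put $M_j=P^{2R-\tau-j}(Y_j,\cdot)$. This is a martingale, and until time $\zeta$ the exponent is at least $R$.

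Suppose that at a stopping time $j\le\zeta$ the walk is outside $B_s^*$, and hence outside $B_{s'}$ for some $s'\ge s$. Stochastic matrices contract the 1-norm of row vectors. So Lemma 5.1(a) and Doob's inequality give, conditionally on the past,

$$\Pr\Big(\max_{0\le a\le s}\|M_{j+a}-M_j\|_1>128L\theta\Big)\le\frac1{4L}.\tag{5.4}$$

Let $a_s$ be the minimum of $\zeta$ and the first time outside $B_s^*$. Then $a_s$ increases with $s$, and $a_{2S}=\zeta$. Also $a_1=0$, because $\kappa=1$ on $B_1^*$. The event $a_{2s}>s$ requires more than $s$ unmarked steps in $B^*_{2s}$, and so has probability at most $e^{-L/2}$.

If none of these events occurs, every nontrivial interval $[a_s,a_{2s}]$ has length at most $s$ and starts outside $B_s^*$. These intervals cover $[0,\zeta]$. Summing (5.4) over the scales gives, for every starting pair,

$$\Pr\Big(\max_{j\le\zeta}\|M_j-M_0\|_1>128L^2\theta\Big)\le\frac14+Le^{-L/2}\le\frac12.\tag{5.5}$$

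An unmarked step starts outside $B_1^*$. Its two equally likely increments of $M$ are opposite vectors. By Lemma 5.1(a) and Jensen's inequality, each has norm at most $32\theta$.

Now restart (5.5) whenever the displacement since the last restart exceeds $128L^2\theta$. Each such displacement is at most $160L^2\theta$, and the probability of $L^2$ restarts by time $\zeta$ is at most $2^{-L^2}$. This proves (S2). ∎

### 5.3. Proof of Theorem 3.1.

Set

$$\epsilon_0=\frac\epsilon{8L},\qquad\Delta=\frac{\epsilon_0}{L^2},\qquad\theta=\frac\Delta{160L^4}.$$

For each $R$, construct $\kappa$ as above, so that $N_0=\lambda^{O(q)}$. Then choose

$$N=\lceil8N_0/\epsilon_0\rceil,\qquad D=\lceil(16N/\epsilon_0)^2\rceil,\qquad\eta=\epsilon_0/(44N).$$

By Lemmas 4.1, 4.3, and 5.2, each row of $\Sigma P^R-P^{2R}$ has expected 1-norm at most $\epsilon_0$.

Build $\lceil L^2/\epsilon_0^2\rceil$ independent copies of the ladders for Algorithm 1. Let $\Sigma_R$ be the kernel obtained by running a uniformly chosen copy. By convexity, Hoeffding's inequality, and a union bound, except with negligible probability,

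$$\|\Sigma_R(i,\cdot)P^R-P^{2R}(i,\cdot)\|_1\le2\epsilon_0\qquad\text{for all }i\text{ and }R.\tag{5.6}$$

To answer a query $(i,t)$, proceed as follows. While $t\ge32$, choose the power of two $R$ with $2R\le t<4R$, apply $\Sigma_R$, and subtract $R$ from $t$. Simulate the remaining steps directly. Each $R$ is used at most twice. Since $t\ge2R$, (5.6) bounds every row of $\Sigma_RP^{t-R}-P^t$ by $2\epsilon_0$. Telescoping gives a total error of at most $4L\epsilon_0=\epsilon/2$, to which the initial rounding adds $\epsilon/4$.

A query takes $O(L^2N)=\lambda^{O(q)}$ operations. The ladders take $n\lambda^{O(q)}$ time and space. The tests take time $n(b\lambda)^{O(1)}=nT^{O(1/q)}\lambda^{O(1)}$. Replacing $q$ by a constant multiple, and recalling that $n=O(mL)$, gives the stated bounds. ∎

## 6. Applications.

### 6.1. Product graphs.

Let $\operatorname{tail}_s(x)$ be the mass of $x$ outside its $s$ largest entries.

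**Corollary 6.1.** *Let $P_1,\dots,P_d$ be stochastic matrices with $m$ nonzeros in total. Let $0<\alpha_0<1$, $0<\epsilon\le1/2$, and $q\ge1$, and put*

$$\lambda_d=\frac d\epsilon\log\frac{2md}{(1-\alpha_0)\epsilon}.$$

*In time $m(1-\alpha_0)^{-1/q}\lambda_d^{O(q)}$ one can build tables of size $m\lambda_d^{O(q)}$ such that, with probability at least $1-\epsilon$, the following hold for all $\alpha\le\alpha_0$ and all teleportation vectors $v$.*

(a) *One draw from $v$ and $\lambda_d^{O(q)}$ operations produce a sample whose law is within $\epsilon$ of the PageRank vector* (2.1) *in the 1-norm.*

(b) *The empirical distribution $\hat x$ of $\lceil s/\epsilon^2\rceil$ samples satisfies $\mathbb E\|\hat x-x\|_1\le2\operatorname{tail}_s(x)+3\epsilon$.*

*Proof.* Apply Theorem 3.1 to each factor, with accuracy $\epsilon/(2d)$ and $T=\lceil\log(8/\epsilon)/(1-\alpha_0)\rceil$. Draw an initial tuple from $v$, and draw $t$ with probability $(1-\alpha)\alpha^t$. Advance each coordinate independently by $\min(t,T)$ steps. Truncation contributes at most $\epsilon/4$ to the error, and the factors contribute at most $\epsilon/2$ in total. This proves (a).

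Let $x'$ be the law of a sample. On the $s$ largest entries of $x$, the expected 1-norm of $\hat x-x'$ is at most $\epsilon$, by Cauchy–Schwarz. On the other entries it is at most twice their $x'$-mass, hence at most $2\operatorname{tail}_s(x)+\epsilon$. Adding $\|x'-x\|_1$ proves (b). ∎

No rank assumption on $v$ is made, so sparse lists of candidate matches, as in [9], are covered. The dependence on $d$ is polynomial for fixed $q$, although the size of the product is exponential in $d$.

### 6.2. Transient distributions.

**Corollary 6.2.** *For any stochastic matrix $P$ with $m$ nonzeros, any distribution $v$, and any integers $t,q\ge1$, the vector $vP^t$ can be computed with expected 1-norm error at most $\epsilon$ in time $mt^{1/q}\lambda^{O(q)}$, where $\lambda$ is defined with $T=t$.*

*Proof.* Use Theorem 3.1 with accuracy $\epsilon/4$, and take the empirical distribution of $\lceil16n/\epsilon^2\rceil$ samples started from $v$. Bias and sampling error each contribute at most $\epsilon/4$. Failure of the setup contributes at most $\epsilon/2$. ∎

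Optimizing $q$ gives the bound $m\lambda^{O(1)}\exp(O(\sqrt{\log t\,\log\lambda}))$. The polynomial dependence on $1/\epsilon$ will be hard to remove, for the following reason.

**Proposition 6.3.** *Suppose that, for every fixed $q$, the vector $vP^t$ can be computed to 1-norm accuracy $\epsilon$, with probability at least $2/3$, in time $mt^{1/q}\operatorname{polylog}(mt/\epsilon)$. Then zero-one matrices of order $k$ can be multiplied in randomized time $O(k^{2+\delta})$ for every $\delta>0$.*

*Proof.* Given $A$ and $B$, take states $(b,a)$ and $[c,a]$ for $1\le a,b,c\le k$, and an absorbing sink. Move deterministically from $(b,a)$ to $(b,a-1)$ if $a>1$, and from $[c,a]$ to $[c,a+1]$ if $a<k$. Move from $(b,1)$ to $[c,1]$ with probability $B_{bc}/k$. Start at $(b,a)$ with probability $A_{ab}/k^2$. All remaining probability goes to the sink.

Then $m=O(k^2)$, and the entry of $vP^k$ at $[c,k-a+1]$ equals $(AB)_{ac}/k^3$. Accuracy $1/(3k^3)$ determines $AB$. ∎

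## 7. Conclusions.

Every finite Markov chain can be advanced by any prescribed number of steps, from any state and to fixed accuracy, in polylogarithmic time using tables of nearly linear size. The setup grows like an arbitrarily small power of the time horizon. For PageRank on product graphs, this removes the need to work on the product and reduces the dependence on $1/(1-\alpha)$ to an arbitrarily small power.

The result is a complexity bound in exact arithmetic. Its exponents are large, and we report no experiments. It does not compete with the iteration of [9] at tolerances such as $10^{-7}$.

The factor $T^{1/q}$ arises only in finding the splitting, where Lemma 5.2 loses a factor $\Lambda$ at each of $q$ levels. We do not know whether this loss can be avoided, which would make the setup nearly linear as well.
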